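\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\begin{document}

\title{Turbo codes: the critical behavior\\ at the stability threshold.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A turbo code with a random interleaver is a disordered spin model.
Montanari argued that its no-error phase is locally stable when a front
velocity $c(\beta)$ is negative. For recursive rate $1/3$ codes, any
temperature, and independent couplings with suitable exponential moments,
we prove that $-c(\beta)$ is the quenched free energy per wrong bit when the
fraction $\eps$ of wrong bits tends to zero. We also find the next term at
low temperature, where it is an explicit multiple of $1/\log^2\eps$, and in
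an interval of higher temperatures, where it is a continuously varying power
of $\eps$ up to logarithms. On the gaussian channel this gives the whole
phase boundary of the nearest neighbour code and the critical behavior along
it. Under optimal decoding on that channel the transition is of infinite
order for this code, and of first order for Montanari's two other examples.
\end{abstract}

\section{Introduction.}

Turbo codes \cite{Berrou} were mapped onto disordered spin models by
Montanari and Sourlas \cite{MS}. In Ref.~\cite{M} Montanari studied the
no-error phase of these models, at any inverse temperature $\beta$ and for
general couplings. A factorization hypothesis and a replica calculation both
led him to the local stability condition $c(\beta)<0$, where $c(\beta)$ is
the front velocity of a polymer on a disordered tree \cite{DS}. He noted
that this locates the transition only if the latter is of second order.
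Simulations agreed with the threshold for one code and disagreed for
another, and it was left open whether the second code has a first order
transition.

Later rigorous work concerns mainly symmetric channels at $\beta=1$. There
the stability condition of density evolution is known \cite{RU}, union
bounds give a no-error phase \cite{JM}, and the area theorem bounds the
threshold of optimal decoding \cite{MMRU}. For low density parity check
codes, Ref.~\cite{LU} relates stability to optimal decoding.

In this paper we work directly with the Gibbs measure and assume no channel
symmetry. We prove Montanari's criterion at every temperature, and go one
order beyond it. The new term decides stability at the threshold and governs
the error rate just past it.

We now define the model. Let $f,g$ be coprime polynomials over
$\mathbb{Z}_2$ with $f(0)=g(0)=1$ and $\deg f\ge1$; this is the recursive
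case. A word $a\in\mathbb{Z}_2^N$ is identified with $\sum_{i=1}^Na_ix^i$.
Its output $p(a)$ consists of the coefficients $1,\dots,N$ of the series
$ag/f$. There are two chains of $N$ sites. A uniformly random permutation
$\rho$ gives each site a \emph{partner} in the other chain, and a site
together with its partner is a \emph{bit}. A configuration $u$ assigns $0$
(right) or $1$ (wrong) to each bit, and so defines words $u^{(1)},u^{(2)}$
on the two chains. Its weight is $e^{-\beta E(u)}$, with
\begin{equation}
E(u)=2\sum_{l=1}^2\sum_{i=1}^N
\left[J^{(l)}_iu^{(l)}_i+h^{(l)}_ip_i(u^{(l)})\right].\label{Energy}
\end{equation}
This is the model of Ref.~\cite{M}, with its boundary conditions, written in
the variables $\epsilon_i=(-1)^{u_i}$, $\eta_i=(-1)^{p_i}$. The couplings
are independent copies of real variables $J$ and $h$, independent of $\rho$.
Put $z_J(s)=\E e^{-2sJ}$ and $z(s)=\E e^{-2sh}$. We assume throughout:
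\begin{itemize}
\item[{\bf(H)}] $\E h>0$, $z(\beta_1)=1$ for some $\beta_1>0$, and $z_J,z$
are finite in a neighbourhood of $[0,\beta_1]$.
\end{itemize}
The gaussian and binary symmetric channels satisfy (H).

Let $\omega$ be the least positive integer such that $f$ divides
$1+x^\omega$, and $w_m$ the number of nonzero coefficients of
$(1+x^{m\omega})g/f$. For $0<s<\beta_1$ set
\begin{equation}
\phi(s)=2z_J(s)^2\sum_{m\ge1}z(s)^{w_m},\qquad v(s)=\frac1s\log\phi(s).
\end{equation}
The series converges by Lemma \ref{Algebra} below. Since $v\to+\infty$ at
both ends of the interval and $(s^2v')'=s(\log\phi)''>0$, the function $v$
decreases up to a point $\beta_c$ and then increases. The velocity of
Ref.~\cite{M} is
\[
c=c(\beta)=v(\min(\beta,\beta_c)).
\]
We need three more constants. For $\beta<\beta_c$ let $\beta'>\beta_c$ solve
$v(\beta')=v(\beta)$. Define
\[
\kappa=\frac{\beta'}{\beta}-1,\qquad
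\chi=\frac{\pi^2}{2}\beta_c^2\,v''(\beta_c),\qquad
\alpha=\begin{cases}1/2&\text{if $f$ divides a trinomial,}\\
1&\text{otherwise.}\end{cases}
\]
Our object is the partition function with exactly $k$ wrong bits:
\[
Z_k(\beta)=\sum_{|u|=k}e^{-\beta E(u)},\qquad
F_k(\beta)=\frac{\log Z_k(\beta)}{\beta k},\qquad
F_k(\infty)=-\frac1k\min_{|u|=k}E(u).
\]
We write ``w.h.p.'' for ``with probability tending to one as $N\to\infty$''.

\begin{theorem}\label{Main}
Assume (H) and let $0<\beta\le\infty$. There are $C,\eta>0$ such that, for
every $\eps_0>0$, the following holds w.h.p.\ for all $k$ with
$\eps=k/N\in[\eps_0,\eta]$. Here $L=\log(1/\eps)$.
\begin{itemize}
\item[(i)] If $\beta\ge\beta_c$, put $\chi_\beta=\chi$ for $\beta>\beta_c$
and $\chi_\beta=\chi/4$ for $\beta=\beta_c$. Then
\[
\left|F_k(\beta)-c(\beta)+\frac{\chi_\beta}{L^2}\right|
\le C\,\frac{\log L}{L^3}.
\]
\item[(ii)] If $\beta<\beta_c$, then
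\[
-L^C\eps^{\min(\kappa,1)}\le F_k(\beta)-c(\beta)
\le-L^{-C}\eps^{\kappa}+C\eps^\alpha .
\]
In particular $c(\beta)-F_k(\beta)=\eps^\kappa L^{O(1)}$ when
$\kappa<\alpha$.
\end{itemize}
\end{theorem}

As an example, take the nearest neighbour code $f=1+x$, $g=1$ on the
gaussian channel of variance $w^2$. We shall see that, just above
$w^2_{loc}=1/\log4$, its optimal bit error probability at large $N$ is
\begin{equation}
\exp\left\{-\frac{\pi}{\sqrt t}+O\!\left(\log\frac1t\right)\right\},
\qquad t=1-\frac{w_{loc}^2}{w^2}.\label{Essential}
\end{equation}
The transition is thus of infinite order rather than of second order.

Related effects are known in other models. A $1/\log^2$ shift of a front
velocity was discovered by Brunet and Derrida \cite{BD}, and proved for
branching random walks with selection in Ref.~\cite{BG}. An infinite order
transition for planted matchings was predicted in Ref.~\cite{SSZ} and
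established for exponential weights in Ref.~\cite{DWXY}. Ding and Goswami
\cite{DG} found an essential singularity for long paths of small average
weight in the complete graph, and A\"{\i}d\'ekon and Hu \cite{AH} obtained
sharp asymptotics for that problem. It is the closest analogue of our case
$\beta=\infty$. We borrow two ideas from Ref.~\cite{DG}: steep stretches of
path are in limited supply, and many disjoint short paths can be extracted
by a second moment estimate. Here we must also count entropy, control
excitations which branch, and turn open paths into codewords.

Section \ref{Paths} reduces the low lying excitations to random walks.
Sections \ref{Upper} and \ref{Lower} prove the two halves of Theorem
\ref{Main}. Section \ref{Order} derives the consequences for the transition
and treats the three codes of Ref.~\cite{M}. Section \ref{Conclusion} lists
what remains open. The lemmas are proved in two Appendices.

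\section{Detours, paths and random walks.}\label{Paths}

The letter $C$ denotes constants which may change from line to line and do
not depend on $N$, $k$ or $\eps$. They depend only on the code, on an
exponential moment of the couplings, on $z_J,z$ and their derivatives in a
compact part of $(0,\beta_1)$, and on $|\beta-\beta_c|$ when this is not
zero. On the gaussian channel $C$ and $\eta$ are therefore locally uniform
in $w$, within each of the cases $\beta<\beta_c$, $\beta=\beta_c$,
$\beta>\beta_c$.

Let $r=\max(\deg f,\deg g)$. A \emph{detour} is a polynomial $G$ with
$G(0)=1$ whose consecutive nonzero coefficients are at distance at most $r$.
Placed at site $i$, it has input $x^ifG$, output $x^igG$ and \emph{span}
$[i,i+\deg G+r]$. By cutting the series $a/f$, stopped at order $N$, at its
gaps, we decompose any word $a$ uniquely into detours with disjoint spans.
Only the last span can stick out of the chain; we then call that detour
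\emph{truncated}. The contributions of the detours to Eq.~(\ref{Energy}) add
up and are independent.

\begin{lemma}\label{Algebra}
The detours of input weight $2$ are $(1+x^{m\omega})/f$, $m\ge1$, and
$w_m\ge m/C-2$. All others have input weight at least $2+2\alpha$. For
$0<s<\beta_1$, the sum of $\E e^{-s\cdot{\rm energy}}$ over the detours of
input weight $d$ at a given site is at most $C^d$. The same bound holds for
the sum over all truncated detours with $d$ input ones inside the chain.
\end{lemma}

A \emph{pair} is an untruncated detour of input weight $2$. A \emph{path} of
length $n$ is a sequence of $n$ pairs with disjoint spans, in which the
$i$-th pair has input sites $x_i$ and $x_i+m_i\omega$, with
$m_i\in\mathbb{Z}\setminus\{0\}$, and $x_{i+1}$ is the partner of
$x_i+m_i\omega$. Its \emph{steps} are the $(m_i,y_i)$, where $y_i$ is the
energy of the $i$-th pair. Let $\mu$ be the measure on steps given by the
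counting measure in $m$ and, for each $m$, the law of the corresponding
energy. Then $\int e^{-sy}d\mu=\phi(s)$. Given $\rho$, a path is determined
by $x_1$ and the $m_i$. So for every $\rho$ and every function $\Theta\ge0$
of $n$ steps,
\begin{equation}
\E\sum_{\text{paths }\Pi}\Theta(\Pi)\le2N\int\Theta\,d\mu^n.\label{Count}
\end{equation}

Given numbers $\nu_0$ and $R$, call a sequence of steps \emph{steep} if
$\sum_i(y_i+\nu_0)<-R$. It is \emph{minimal steep} if, in addition, no
shorter block of consecutive steps in it is steep. It is \emph{flat} if no
block in it is steep. The two lemmas below contain all the one dimensional
analysis.

\begin{lemma}\label{WalkUp}
Let $0<\beta<\beta_1$. For large $R$ we have
\begin{equation}
\sum_{n\ge1}\mu^n(\text{minimal steep})\le B,\qquad
\int_{\rm flat}e^{-\beta\sum_iy_i}d\mu^n\le Qe^{\beta\nu n}\quad(n\ge1),
\label{UpData}
\end{equation}
with parameters of the following form. If $\beta\ge\beta_c$,
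\[
\nu_0=\nu=c-\frac{\chi_\beta}{(\beta_cR)^2}+O\Big(\frac{\log R}{R^3}\Big),
\qquad B=Re^{-\beta_cR},\qquad Q=Re^{(\beta-\beta_c)R}.
\]
If $\beta<\beta_c$, then $\nu_0=c$, $\nu=c-R^{-C}e^{-\kappa\beta R}$,
$B=e^{-\beta'R}$ and $Q=2$.
\end{lemma}

For a probability density $\lambda$ with respect to $\mu^n$, let
$\lambda_{i,j}$ be the marginal density of the steps $i,\dots,i+j-1$.

\begin{lemma}\label{WalkLow}
Let $\beta\le\beta_c$ or $\beta=\infty$. Let $R$ be large and $n\ge1$, with
$n\le e^{\kappa\beta R}/4$ if $\beta<\beta_c$. There is a bounded
probability density $\lambda$, vanishing unless all $|m_i|\le R^2$, such
that
\begin{equation}
\lambda\le R^5e^{-\beta\sum_i(y_i+\nu)},\qquad
\sum_{j=1}^n\max_i\int\lambda_{i,j}^2\,d\mu^j\le W.\label{LowData}
\end{equation}
For $\beta=\infty$ the first condition means that $\sum_i(y_i+\nu)\le0$
wherever $\lambda>0$. If $\beta\in\{\beta_c,\infty\}$,
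\[
\nu=c-\frac{\chi_\beta}{(\beta_cR)^2}+O\Big(\frac{\log R}{R^3}\Big),
\qquad W=nR^5e^{\beta_cR}.
\]
If $\beta<\beta_c$, then $\nu=c$ and $W=CRe^{\max(1-\kappa,0)\beta R}$.
\end{lemma}

In proving Theorem \ref{Main} we may fix a small $\eps$, put
$L=\log(1/\eps)$, and treat all $k\in[\eps N/2,\eps N]$ at once, since
finitely many such ranges cover $[\eps_0N,\eta N]$. We shall also use that
$F_k(\beta)$ is nonincreasing in $\beta$.

\section{The upper bound.}\label{Upper}

The average of $Z_k$ is dominated by configurations which use more steep
paths than a typical sample contains. We remove these before averaging.

By monotonicity we may assume $\beta<\beta_1$ and $\beta\le1.1\beta_c$.
Apply Lemma \ref{WalkUp} with
\[
R=\frac{L+K\log L}{\min(\beta,\beta_c)},
\]
where $K$ is a large constant. Then $Q\le\eps^{-1/9}$, and $\delta=B/\eps$
is small.

By Eqs.~(\ref{Count}) and (\ref{UpData}), the expected number of minimal
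steep paths is at most $2NB$. Their number is at most $4NB\le8\delta k$
w.h.p. Indeed, the paths whose length and $|m_i|$ are bounded by $M$ give a
count with variance $O_M(N)$ for fixed $\rho$, since each coupling enters
boundedly many terms. The expected number of the others, divided by $N$,
tends to zero uniformly as $M\to\infty$.

To a configuration $u$ we attach a bipartite multigraph. Its vertices are
the detours of $u^{(1)}$ and $u^{(2)}$, and its edges are the $k$ wrong
bits. At most $k$ vertices are pairs. Call a set $V$ of pairs a \emph{cut}
if $|V|\le8\delta k$ and every path formed by the remaining pairs is flat.
Let $Z_k^*$ be the sum of $e^{-\beta E(u)}$ over $|u|=k$ and over the cuts
of $u$. On the event above every $u$ has a cut: take one vertex from each
minimal steep path in its graph. Hence $Z_k\le Z_k^*$ w.h.p.

To compute $\E Z_k^*$ we specify a configuration in three stages.
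\begin{itemize}
\item[{\bf(1)}] In each chain we give the number $b$ of untruncated detours,
their input weights from left to right, and the number of input ones of the
truncated detour, if there is one.
\item[{\bf(2)}] We give the bijection $\tau$ between the $k$ ordered ones of
the two chains. This fixes the graph.
\item[{\bf(3)}] We give the shapes and positions of the detours. There are
at most $N^b/b!$ choices for the positions of the untruncated ones.
\end{itemize}
The permutation $\rho$ agrees with these data with probability $(N-k)!/N!$.

Fix the graph and $V$, average over the couplings and sum over the shapes.
Write $\Lambda=e^{\beta\nu}$. A vertex of degree $d$ which is not a pair
gives at most $C^d$, and a vertex of $V$ at most $C\Lambda/2$. The other
pairs form paths and cycles. Each shape corresponds to two values $\pm m$,
so by Eq.~(\ref{UpData}) a component with $n$ vertices gives at most
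$Q(\Lambda/2)^n$; a cycle is opened anywhere. The number of components is at
most $|V|+\sum d+{\rm cyc}(\tau)$. Here the sum runs over the vertices which
are not pairs, and ${\rm cyc}(\tau)$ counts the cycles made of pairs only.

The sum over $V$ costs a factor
\[
\sum_{i\le8\delta k}\binom ki(CQ)^i\le e^{Ck\delta\log(Q/\delta)}.
\]
If a uniform $\tau$ is revealed one edge at a time, at most one of the
available choices closes a cycle of pairs. The mean of $Q^{{\rm cyc}(\tau)}$
is thus at most $\prod_{i\le k}(1+Q/i)\le(ek)^Q$. Altogether
\[
\E Z_k^*\le\binom Nk^{-1}(ek)^Qe^{Ck\delta\log(Q/\delta)}A^2,
\]
where $A$ is the coefficient of $x^k$ in
\[
\sum_{d\ge0}(CQx)^d\cdot
\exp\Big\{\frac{N\Lambda x^2}2+N\sum_{d\ge2+2\alpha}(CQx)^d\Big\}.
\]
Evaluating this series at $x^2=k/(\Lambda N)$ gives
\[
A^2\le4(e\Lambda N/k)^k\exp\{CkQ^{2+2\alpha}(k/N)^\alpha\}.
\]
Also $\binom Nk\ge(eN/k)^ke^{-2k^2/N}/(ek)$. Markov's inequality and a union
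bound over $k$ now give, w.h.p.,
\begin{equation}
F_k\le\nu+C\delta\log(Q/\delta)+CQ^{2+2\alpha}\eps^\alpha.\label{UpFinal}
\end{equation}

If $\beta\ge\beta_c$, then $\delta=RL^{-K}$, and the last two terms are
$O(L^{2-K}+\eps^{1/6})$. If $\beta<\beta_c$, then
$\delta=L^{-K}e^{-\kappa\beta R}$, so for large $K$ the middle term is below
$(c-\nu)/2$; moreover $e^{-\kappa\beta R}=(\eps L^{-K})^\kappa$. In both
cases Eq.~(\ref{UpFinal}) is the upper bound of Theorem \ref{Main}.

The same computation with no cut, $Q=1$ and $\Lambda=\phi(s)$ gives an
annealed bound. For $s$ in a compact part of $(0,\beta_1)$ and small $\eta$,
\begin{equation}
\E Z_k(s)\le CN\,\phi(s)^ke^{Ck(k/N)^\alpha},\qquad1\le k\le\eta N.
\label{Annealed}
\end{equation}

\section{The lower bound.}\label{Lower}

We first pack many disjoint paths, and then repair their ends.

By monotonicity we may assume $\beta\le\beta_c$ or $\beta=\infty$. Apply
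Lemma \ref{WalkLow} with
\begin{align*}
R&=(L-20\log L)/\beta_c,& n&=\lceil L^5\rceil&&(\beta=\beta_c,\infty),\\
R&=L/\beta,& n&=\lfloor L^{-6}\eps^{-\min(\kappa,1)}\rfloor&&(\beta<\beta_c).
\end{align*}
In both cases $L^3\le n\le1/\eps$ and $\eps nR^4W\le C/L$. The lower bounds
of Theorem \ref{Main} follow at once if we show that, w.h.p.,
\begin{equation}
F_k\ge\nu-CL^2/n.\label{LowFinal}
\end{equation}

Let ${\cal G}$ be the graph on the $2N$ sites which joins each site to its
neighbours in the chain and to its partner. A site is \emph{regular} if the
ball of radius $\lfloor0.1\log_2N\rfloor$ around it induces a tree and
contains no end of a chain. For words $a^{(1)},a^{(2)}$ on the two chains, a
\emph{defect} is a bit on whose two sites they disagree.

\begin{lemma}\label{Repair}
W.h.p.\ all but $\sqrt N$ sites are regular. Moreover there is a constant
$C_0$ such that, for fixed $0<q<1/2$ and $\Delta=C_0Nq\log(1/q)$, the
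permutation $\rho$ has the following property w.h.p. Let
$2\Delta\le k\le N/5$, and let $a^{(1)},a^{(2)}$ have at most $qN$ defects,
with $k-2\Delta\le|a^{(1)}|\le k-\Delta$. Then some configuration $u$ with
$|u|=k$ has inputs and outputs which differ from those of $a^{(1)},a^{(2)}$
in at most $C\Delta$ places. Here $C_0$ and $C$ depend only on the code.
\end{lemma}

Fix such a $\rho$, for $q=2\eps/n$. Consider the paths of length $n$ which
start at a regular site and have all $|m_i|\le R^2$. Give a path $\Pi$ the
mass $\lambda(\Pi)$. Write $\Pi\sim\Pi'$ if a span of $\Pi$ meets a span of
$\Pi'$; this includes $\Pi=\Pi'$. We claim that, w.h.p.,
\begin{equation}
\sum_\Pi\lambda(\Pi)=2N+o(N),\qquad
\sum_{\Pi\sim\Pi'}\lambda(\Pi)\lambda(\Pi')\le DN,\qquad D=Cn^2R^4W.
\label{Moments}
\end{equation}
As $n$ and $R$ do not depend on $N$, both sums have variance $O(N)$, and it
suffices to estimate their means. From a regular site every sequence
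$(m_i)$ defines a path, so each such site contributes exactly $1$ to the
first mean.

Two paths $\Pi\sim\Pi'$ lie in a ball of ${\cal G}$ which is a tree.
Contract each connected piece of chain in this ball to a node. We get a tree
in which $\Pi$ and $\Pi'$ are simple paths, with one pair at each of their
nodes. Their common nodes form a block of $j\ge1$ consecutive steps in each
of them, starting say at steps $i$ and $i'$. The energies outside these two
blocks are independent of each other and of those inside. Summing and
integrating over the outside steps therefore leaves at most
$\lambda_{i,j}\lambda_{i',j}$, evaluated on the two blocks. We bound this
product by $(\lambda_{i,j}^2+\lambda_{i',j}^2)/2$.

Either block determines the other up to $CR^4$ choices. For $j=1$ this is
because the two spans meet. For $j\ge2$ the blocks use the same $j-1$
connecting bits, so only the direction and the two end pairs are free. By
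Eqs.~(\ref{Count}) and (\ref{LowData}), summing over $i,i',j$, the second
mean is at most $CNn^2R^4W$. This proves Eq.~(\ref{Moments}).

Discard the paths $\Pi$ with $\sum_{\Pi'\sim\Pi}\lambda(\Pi')>2D$. Their
mass is at most $N/2$. Note that $\Delta\le CkL/n$, and put
$T=\lfloor(k-3\Delta/2)/n\rfloor$. Choose $T$ of the remaining paths one
after the other, with disjoint spans. The earlier choices exclude a mass of
at most $2DT\le CN/L$, so a mass of at least $N$ is always available.
Summing over the unordered families ${\cal F}$ obtained in this way,
\[
\sum_{\cal F}\prod_{\Pi\in{\cal F}}\lambda(\Pi)\ge\frac{N^T}{T!}\ge1.
\]
Let $E({\cal F})$ be the total energy of the pairs of ${\cal F}$. By
Eq.~(\ref{LowData}),
\begin{equation}
\sum_{\cal F}e^{-\beta E({\cal F})}\ge R^{-5T}e^{\beta\nu nT}.\label{Gas}
\end{equation}
For $\beta=\infty$ we get instead a family with $E({\cal F})\le-\nu nT$.

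The inputs of the pairs of ${\cal F}$ form words $a^{(1)},a^{(2)}$ with at
most $2T\le qN$ defects, and $|a^{(1)}|$ is within $T$ of $nT$. Lemma
\ref{Repair} gives a configuration $u({\cal F})$ of weight $k$. It remains
to bound the cost of this repair.

For a small $s>0$, the sum of $e^{s|\cdot|}$ over all the couplings is
w.h.p.\ at most $CN$. By Jensen's inequality any $C\Delta$ couplings then
have total absolute value at most $C\Delta\log(CN/\Delta)$. Hence
$|E(u({\cal F}))-E({\cal F})|\le C\Delta L$. The family ${\cal F}$ can be
recovered from $u({\cal F})$, the changed input sites, and the $T$ starting
sites. So the map ${\cal F}\mapsto u({\cal F})$ is at most
$e^{C\Delta L}$ to one. Since $0\le k-nT\le2\Delta$ and
$\Delta L\le CkL^2/n$, Eq.~(\ref{Gas}) gives Eq.~(\ref{LowFinal}). Theorem
\ref{Main} is proved.

\section{The order of the transition.}\label{Order}

Let $X=|u|/N$, with $u$ drawn from the Gibbs measure (uniform on the ground
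states if $\beta=\infty$). We use two observations.
\begin{itemize}
\item[{\bf(A)}] Since $Z_0=1$, a range of $k\ge\eps_0N$ on which $F_k$ is
below a negative constant has vanishing Gibbs probability.
\item[{\bf(B)}] By Eq.~(\ref{Annealed}) and monotonicity in $\beta$, w.h.p.\
$kF_k\le C(k+\log N)$ for all $k\le\eta N$. So if $kF_k\ge\zeta N$ for some
$k\le\eta N$ and a constant $\zeta>0$, then $X\ge\zeta/2C$ w.h.p.
\end{itemize}
Together with Theorem \ref{Main} they give the stability criterion.

\begin{corollary}\label{Stable}
Assume (H). If $c(\beta)>0$, then $X$ is w.h.p.\ bounded away from zero. If
$c(\beta)<0$, there is $\eta>0$ such that, for every $\eps_0>0$, w.h.p.\
$X\notin[\eps_0,\eta]$. The latter conclusion also holds when $c(\beta)=0$,
provided that $\beta\ge\beta_c$, or that $\beta<\beta_c$ and
$\kappa<\alpha$.
\end{corollary}

We now take the gaussian channel of Ref.~\cite{M}, with $\gamma=1/w^2$. Here
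$h$ has mean and variance $\gamma$, and $J$ has mean and variance
$\gamma/2$. Thus $z_J^2=z=e^{-2\gamma s(1-s)}$ and
$\phi=2z\sum_mz^{w_m}$. Let $\gamma_{loc}$ be the value at which
$\phi(1/2)=1$. Then $c(\beta)\le0$ exactly when $\gamma\ge\gamma_\beta$,
where
\[
\gamma_\beta=\gamma_{loc}\quad(\beta\ge1/2),\qquad
\gamma_\beta=\frac{\gamma_{loc}}{4\beta(1-\beta)}\quad(\beta<1/2).
\]
The behavior near this line takes the same form for all codes.

\begin{corollary}\label{Critical}
Take any recursive code on the gaussian channel, and fix
$1/(2+\alpha)<\beta\le\infty$. There is $\eta>0$ such that, for
$\gamma=(1-t)\gamma_\beta$ and each small $t>0$, w.h.p.\ either $X\ge\eta$
or
\begin{equation}
\log\frac1X=\begin{cases}
\pi/\sqrt t+O(\log(1/t)),&\beta>1/2,\\[1mm]
\pi/(2\sqrt t)+O(\log(1/t)),&\beta=1/2,\\[1mm]
\dfrac{\beta}{1-2\beta}\log(1/t)+O(\log\log(1/t)),&\beta<1/2.
\end{cases}\label{Laws}
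\end{equation}
\end{corollary}

{\it Proof.} Let $\beta>1/2$. For some $a>0$,
$\log\phi(s)=a[t+4(s-\frac12)^2]$ up to terms of second order in $t$ and
$(s-\frac12)^2$. It follows that $0<\beta_c-\frac12=O(t)$,
$c=2at+O(t^2)$ and $\chi=2\pi^2a+O(t)$. Hence
$L_0=\sqrt{\chi/c}=\pi/\sqrt t+O(1)$. For a large constant $K$ and a small
$\eta$, Theorem \ref{Main} makes $F_k$ negative for
$\log(1/\eta)\le L\le L_0-K\log L_0$. It also gives $F_k\ge L_0^{-3}$ at
$L=L_0+K\log L_0$. Now apply (A) and (B).

Let $\beta=1/2$. We have $F_k(1/2)\ge F_k(\beta_c)$. For $L\le L_0$, the
point $1/2$ lies between $\beta_c-1/L$ and $\beta_c$, at distance
$O(L^{-2})$ from the latter. Eq.~(\ref{Annealed}) gives
$F_k(\beta_c-1/L)\le CL^{-2}$, and $|F_k(\beta_c)|\le CL^{-2}$. Since
$\beta F_k(\beta)$ is convex, $F_k(1/2)\le F_k(\beta_c)+CL^{-3}$. The
previous argument now applies with $\chi/4$ in place of $\chi$.

Let $\beta<1/2$. At $t=0$ we have $v(\beta)=v(1-\beta)=0$. Hence
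$\kappa=(1-2\beta)/\beta+O(t)<\alpha$, and $c$ is of order $t$. Theorem
\ref{Main} makes $F_k$ negative for $t^{1/\kappa}\log^K(1/t)\le\eps\le\eta$,
so (A) applies there. It gives $F_{k_1}\ge c/2$ at
$k_1=\lfloor Nt^{1/\kappa}\log^{-K}(1/t)\rfloor$, and $F_k\le c$ on
$[\eps_0N,\eta N]$. Using the bound in (B) below $\eps_0N$, with $\eps_0$
small, we get $kF_k\le k_1c/4$ for all $k\le k_1/4$. These weights are
therefore negligible. $\square$

\medskip
Let $P_b$ be the bit error probability of optimal decoding, averaged over
$\rho$. At $\beta=1$ the Gibbs measure is the posterior, so
$P_b\le\E X\le2P_b$. We turn to the examples of Ref.~\cite{M}:
\begin{itemize}
\item[(a)] $f=1+x$, $g=1$, with $w_m=m$ and $\gamma_{loc}=\log4$;
\item[(b)] $f=1+x+x^2$, $g=1+x^2$;
\item[(c)] $f=1+x+x^2+x^3+x^4$, $g=1+x^4$.
\end{itemize}
For (b) and (c), $w_m=2m+2$. Thus $\gamma_{loc}$ solves
$2e^{-5\gamma/2}+e^{-\gamma}=1$, which gives $\gamma_{loc}=0.5970\ldots$

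\begin{corollary}\label{ModelA}
For code (a) on the gaussian channel and every $0<\beta\le\infty$, $X\to0$
in probability if and only if $\gamma\ge\gamma_\beta$. For
$\gamma=(1-t)\gamma_\beta$ and small $t>0$, Eq.~(\ref{Laws}) holds w.h.p.\
if $\beta>1/3$. If $\beta\le1/3$, then w.h.p.\
$\log(1/X)=\log(1/t)+O(\log\log(1/t))$.
\end{corollary}

So the critical exponent is $1$ up to $\beta=1/3$, then grows continuously,
and diverges at $\beta=1/2$. The case $\beta=1$ is Eq.~(\ref{Essential}).

\medskip
{\it Proof.} We have $\E Z_k(s)=z_J^{2k}A_k^2/\binom Nk$, where
$A_k=\sum_{|a|=k}z^{|p(a)|}$. For $k=2n$ the output consists of $n$ runs of
ones, whose starting points are non adjacent sites of $[1,N-1]$. Hence
$A_{2n}\le\binom{N-n}n(z/(1-z))^n$, and
\[
\frac{\E Z_{2n}(s)}{\phi(s)^{2n}}\le
4^{-n}\binom{2n}n\prod_{i=0}^{n-1}\frac{N-n-i}{N-i}\le e^{-n^2/N}.
\]
Also $A_{2n+1}\le A_{2n}z/(1-z)$, so $\E Z_k(s)\le CN\phi(s)^ke^{-k^2/4N}$
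for every $k$. Taking $s=\min(\beta,\beta_c)$ and using (A), we get
$X\le4s\max(c,0)+o(1)$ w.h.p. With Corollary \ref{Stable} this proves the
first claim. It also excludes the alternative $X\ge\eta$ in Corollary
\ref{Critical}, where now $\alpha=1$.

For $\beta\le1/3$ the same bound gives $X\le Ct$ and $F_k\le c$. In this
range $\min(\kappa,1)\ge1-O(t)$, so the last step in the proof of Corollary
\ref{Critical} applies with $k_1=\lfloor Nt\log^{-K}(1/t)\rfloor$. $\square$

\medskip
Of the two explanations proposed in Ref.~\cite{M} for the behavior of code
(b), the next result shows that the first one does occur.

\begin{theorem}\label{First}
For each of the codes (b) and (c) on the gaussian channel there are a finite
$\gamma_*>0.598>\gamma_{loc}$ and $\eta>0$ such that $P_b\to0$ for
$\gamma>\gamma_*$, while $\limsup_NP_b\ge\eta/2$ for every
$\gamma<\gamma_*$.
\end{theorem}

{\it Proof.} $P_b$ is nonincreasing in $\gamma$. Let $\gamma_*$ be the
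infimum of the $\gamma$ with $P_b\to0$. At $\gamma=0.598$ we have
$\phi(1/2)<1$, and $\E Z_k(1/2)$ decreases with $\gamma$. So by
Eq.~(\ref{Annealed}) there is $\eta>0$ such that
\begin{equation}
\E Z_k(1/2)\le CNe^{-k/C}\qquad(k\le\eta N,\ \gamma\ge0.598).\label{Gap}
\end{equation}
The sum over $k>\eta N$ is at most $2^Ne^{-\gamma\eta N/2}$. Hence
$\gamma_*<\infty$ by (A).

Let $H(\gamma)=\E\log\sum_kZ_k(1)$ be the entropy of the message given the
channel output and $\rho$. We bound it by Gallager's syndrome argument
\cite{Gallager}, in the form of Ref.~\cite{WS}. The code has length $3N$ and
$2N$ independent parity checks of weight at most $6$. They are the
coefficients of $fp+gu=0$ in each chain, multiplied by $1+x$ in case (c).
Let $I$ be the capacity in nats, and $\bar q=\E\tanh^2h$. Given the absolute
values of the $3N$ outputs, the sign errors are independent, with total
entropy $3N(\log2-I)$, and $H$ is this quantity minus the entropy of their
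syndrome. A sign with mean $m$ has entropy at most $\log2-m^2/2$. Each check
thus has average entropy at most $\log2-\bar q^{\,6}/2$, and
\begin{equation}
H/N\ge\log2-3I+\bar q^{\,6}.\label{Gal}
\end{equation}
For $\xi$ standard normal,
$1-\bar q=e^{-\gamma/2}\,\E\,{\rm sech}(\sqrt\gamma\,\xi)$, and
$dI/d\gamma=(1-\bar q)/2$ \cite{GSV}. Taking the Fourier transform of
${\rm sech}$,
\[
1-\bar q=\int\frac{e^{-\gamma(1+y^2)/2}\,dy}{2\cosh(\pi y/2)},\qquad
I=\int\frac{1-e^{-\gamma(1+y^2)/2}}{1+y^2}\,\frac{dy}{2\cosh(\pi y/2)}.
\]
Both integrands have nonnegative Fourier transforms. By Poisson summation
the integrals are at most their Riemann sums on $\frac12\mathbb{Z}$, which
at $\gamma=0.598$ equal $0.6027\ldots$ and $0.2320\ldots$. Hence
$\bar q>0.397$ and $I<0.2321$, and the right hand side of Eq.~(\ref{Gal})
exceeds $7\cdot10^{-4}$. By continuity and Fano's inequality,
$\gamma_*>0.598$.

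Now let $0.598\le\gamma<\gamma'<\gamma_*$. The derivative $-dH/d\gamma$ is
half the minimum mean square error of the codeword \cite{GSV}, and so is at
least $NP_b$. Hence $H(\gamma)\ge(\gamma'-\gamma)NP_b(\gamma')$, which is of
order $N$ along a subsequence.

The variable $\log\sum_kZ_k(1)$ is w.h.p.\ within $o(N)$ of $H$. For fixed
$\rho$ it is an $O(\sqrt N)$-Lipschitz function of gaussian variables. Its
mean for fixed $\rho$ is, by channel symmetry, the entropy of two
independent uniform words given their noisy encodings and the $N$
differences between partners. A transposition of $\rho$ changes two of these
differences, and so changes this entropy by at most $2\log2$. Azuma's
inequality therefore applies to $\rho$.

By Eq.~(\ref{Gap}),
$\sum_{k\le\eta N}Z_k(1)\le(\sum_{k\le\eta N}Z_k(1/2))^2\le N^4$ w.h.p. So
$X>\eta$ w.h.p.\ along the subsequence, and $\limsup P_b\ge\eta/2$. Smaller
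values of $\gamma$ follow by monotonicity. $\square$

\section{Conclusion.}\label{Conclusion}

The velocity $c(\beta)$ of Ref.~\cite{M} is the first term in an expansion
of the true free energy around the no-error state. For $\beta\ge\beta_c$,
and for $\beta<\beta_c$ with $\kappa<\alpha$, the second term comes from the
limited supply of steep paths. It stabilizes the no-error state and
dominates the effect of the heavier detours. On the gaussian channel at
$\beta\ge1/2$, the error rate just past the local threshold is therefore
either bounded away from zero or smaller than any power of the distance to
it.

Some questions are not settled here. We have not determined the logarithmic
corrections in Theorem \ref{Main}, nor, for general codes, the second term
when $\kappa\ge\alpha$. Theorem \ref{First} does not locate the jump.
Finally, all our results concern the Gibbs measure, and they do not exclude
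that the iterative decoder also gets trapped before the transition.

\appendix

\section{Facts about detours and about the permutation.}

{\it Proof of Lemma \ref{Algebra}.} The polynomial $f$ divides no monomial.
It divides $1+x^k$ exactly when $\omega|k$, since $\omega$ is the order of
$x$ modulo $f$. The quotient $(1+x^{m\omega})/f$ is a single detour, because
two detours have total input weight at least $4$. Input weight $3$ requires
that $f$ divide a trinomial.

Let $G$ have input weight $d$, output weight $w$ and a span of $n$ sites.
Write $1=f_1f+g_1g$. Then $G=f_1(fG)+g_1(gG)$ has at most $C(d+w)$ nonzero
coefficients. Its gaps are bounded, so $n\le C(d+w)$. This gives the bound
on $w_m$. There are at most $\binom nd$ detours with given $n$ and $d$. With
$z=z(s)<1$ and $y=z^{1/C}$, the required sum is at most
\[
z_J^dz^{-d}\sum_n\binom ndy^n=z_J^dz^{-d}y^d(1-y)^{-d-1}\le C^d.
\]
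A given shape can be truncated in at most $r$ ways, and truncation removes
at most $r$ input ones and $r$ output ones. This changes only $C$. $\square$

\medskip
{\it Proof of Lemma \ref{Repair}.} A ball of the prescribed radius has
$O(N^{0.1})$ sites. Explore it by revealing partners one at a time, from a
site which is not within $O(\log N)$ of an end. A cycle or an end can appear
only if a new partner falls within $O(\log N)$ of an end or of a site
already met. This has probability $O(N^{-0.8}\log N)$, and Markov's
inequality proves the first claim.

Put $b=1/(40(\omega+1))$, and call the last $N^{1-b}$ sites of each chain
\emph{late}. By a union bound, w.h.p.\ every progression of $N^{2b}$ sites
with difference $\omega$ contains a site whose partner is late. By
Chebyshev's inequality, the set $U$ of bits with two late sites has w.h.p.\
size $(1+o(1))N^{1-2b}$. Flipping late inputs alters late outputs only.

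A \emph{move} flips two input sites at distance $\omega$ in one chain. It
alters at most $w_1$ outputs, and it toggles the presence of a defect at the
two bits involved. We modify $a^{(1)},a^{(2)}$ in four stages.

{\bf(1)} {\it Most defects are removed.} Start from a bit with a regular
site and advance $i$ times by $\omega$ to the right, each time in either
chain. For $i\le3b\log_2N+1$ these walks stay in a tree, and so reach $2^i$
distinct bits. If $j>N^{1-3b}$ defects have a regular site, two of these
sets meet for $i=\lfloor\log_2(N/j)\rfloor+1$. Then at most $2i$ moves
remove two defects and create none. We repeat this until $O(N^{1-3b})$
defects are left. The number of moves is at most
$\sum_{j\le qN}2(\log_2(N/j)+1)\le\Delta/4$, if $C_0$ is large.

{\bf(2)} {\it The weight is adjusted.} Let $k_0$ be the number of ones of
$a^{(1)}$ outside $U$, and $k'=k-\lfloor|U|/2\rfloor$. At this point
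$k'-3\Delta\le k_0\le k'$. In each chain, match all but at most $\omega$
sites into couples at distance $\omega$. The two matchings organize the bits
into cycles and $O(1)$ paths. List the bits cyclically, following these
components one after the other. For any interval of the list, perform the
moves of all the couples inside it. With $O(1)$ exceptions this flips each
bit of the interval in both chains, so it creates $O(1)$ defects.

By averaging, some interval of length $\lceil6\Delta\rceil$ has at most a
quarter of its bits in $U$ or in the support of $a^{(1)}$. Flipping it would
raise $k_0$ by at least $3\Delta$. A suitable initial part of it therefore
brings $k_0$ to $k'+O(1)$, with $O(\Delta)$ moves.

{\bf(3)} {\it The remaining defects are removed.} Let $i$ be the site of a
defect in the first chain. If $i$ is late, flip it. Otherwise choose
$i'=i+j\omega$, with $1\le j\le N^{2b}$, whose partner is late, and flip
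$i$, $i'$ and that partner. This alters $O(N^{2b})$ outputs besides the late
ones. The whole stage alters $O(N^{1-b})$ places and changes $k_0$ by
$O(N^{1-3b})=o(|U|)$.

{\bf(4)} {\it The weight is made exact.} There are now no defects, and
$0\le k-k_0\le|U|$. Set exactly $k-k_0$ bits of $U$ to one and the others to
zero. Only late places change.

In total $O(\Delta)+O(N^{1-b})$ places have changed. $\square$

\section{On the random walk estimates of Section \ref{Paths}.}

We prove Lemmas \ref{WalkUp} and \ref{WalkLow} together. The measure
$P_s=e^{-s(y+c)}\mu$ has mass $e^{s(v(s)-c)}$. When this mass is $1$, the
variable $y+c$ has mean $-sv'(s)$ under $P_s$, and both $y$ and $m$ have
exponential tails.

\medskip
{\it The case $\beta<\beta_c$.} Both $P_\beta$ and $P_{\beta'}$ are
probabilities. Let $S_n=\sum_{i\le n}(y_i+c)$, and let $\tau$ be the first
$n$ with $S_n<-R$. A change of measure gives
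\begin{equation}
\sum_n\mu^n(\tau=n)\le e^{-\beta'R},\qquad
P_\beta(\tau\le n)=E_{\beta'}[e^{\kappa\beta S_\tau};\tau\le n]
\le e^{-\kappa\beta R}.\label{Cramer}
\end{equation}
A minimal steep sequence of length $n$ has $\tau=n$, whence the value of
$B$.

Under $P_{\beta'}$ the walk has negative drift. Take $\ell=\lceil CR\rceil$.
With $P_{\beta'}$-probability at least $1/2$ we have $\tau\le\ell$, and none
of the first $\ell$ increments is below $-C\log R$. Hence
$P_\beta(\tau\le\ell)\ge R^{-C}e^{-\kappa\beta R}$. Splitting $n$ steps into
disjoint blocks of length $\ell$,
\[
\int_{\rm flat}e^{-\beta\sum y_i}d\mu^n
\le e^{\beta cn}\big(1-P_\beta(\tau\le\ell)\big)^{\lfloor n/\ell\rfloor}
\le2e^{\beta\nu n},
\]
with $\nu$ as in Lemma \ref{WalkUp}.

For Lemma \ref{WalkLow}, condition $n$ independent steps of law $P_\beta$ to
be flat and to have all $|m_i|\le R^2$. By Eq.~(\ref{Cramer}) and a union
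bound, this event has probability at least $1/2$. Thus
$\lambda\le2e^{-\beta S_n}$, and
$\lambda_{i,j}\le2e^{-\beta S}\,1\{S\ge-R\}$, where $S$ is the sum of $y+c$
over the block. For $s=\min(2\beta,\beta'-1/R)$ we get
\[
\int\lambda_{i,j}^2\,d\mu^j\le4e^{(2\beta-s)R}e^{js(v(s)-c)}.
\]
Here $s(v(s)-c)\le-1/(CR)$, and summing over $j$ gives $W$.

\medskip
{\it The case $\beta\ge\beta_c$.} Under $P_{\beta_c}$ the variable
$\xi=-(y+c)$ is centred, with variance $\sigma^2=\beta_cv''(\beta_c)$. We
use functions $\Psi(x)=e^{\beta_cx}\psi(x)$ such that
\begin{equation}
\Psi(x)=e^{\beta x}\Psi(0)\quad\text{for }x<0.\label{Boundary}
\end{equation}
For $\beta=\infty$ this means $\Psi(x)=0$ there. With $\nu=c-b$,
\begin{equation}
\int\Psi(x-y-\nu)\,d\mu=e^{\beta_cx}\,e^{\beta_cb}\,\E\psi(x+\xi+b).
\label{Tilt}
\end{equation}
Put $S_n=\sum_{i\le n}(y_i+\nu)$, $D_0=0$ and
$D_i=\max(0,D_{i-1}-y_i-\nu)$. With $\nu_0=\nu$, a sequence is flat exactly
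when all $D_i\le R$. For flat sequences and finite $\beta$,
Eq.~(\ref{Boundary}) gives
\begin{equation}
\prod_{i=1}^n\frac{\Psi(D_{i-1}-y_i-\nu)}{\Psi(D_{i-1})}
=e^{-\beta(S_n+D_n)}\frac{\Psi(D_n)}{\Psi(0)}.\label{Telescope}
\end{equation}

Choose $A=C\log R$ so that $P_{\beta_c}(|\xi|>A-1)\le R^{-6}$. For $\theta$
of order $1/R$, define $b$ by $e^{\beta_cb}(1-\sigma^2\theta^2/2)=1$, and
let
\[
\varphi_\pm(x)=\cos\theta(x-x_0)\mp A\theta .
\]
We have $e^{\beta_cb}\,\E e^{i\theta(\xi+b)}=1+O(R^{-3})$, while
$A\theta(e^{\beta_cb}-1)$ is of order $R^{-3}\log R$. So for large $R$ and
every real $x$,
\begin{equation}
\pm\left[\varphi_\pm(x)-e^{\beta_cb}\,\E\varphi_\pm(x+\xi+b)\right]
\ge R^{-3}.\label{Margin}
\end{equation}
We choose $\theta$ so that the first zero of $\varphi_\pm$ to the right of
$x_0$ is $x_1$, with $(x_0,x_1)$ given by the table
\[
\begin{array}{c|cc}
&\beta>\beta_c&\beta=\beta_c\\\hline
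\varphi_+&(R/2,\;R+2A)&(-A,\;R+2A)\\
\varphi_-&(R/2,\;R)&(0,\;R)
\end{array}
\]
Then $\theta(x_1-x_0)=\pi/2+O(A/R)$. In all four cases
$b=\chi_\beta/(\beta_cR)^2+O(R^{-3}\log R)$, as required.

\medskip
For Lemma \ref{WalkUp}, let $\psi=\varphi_+$ on $[0,R]$ and $\psi=1/R$ on
$(R,\infty)$, and use Eq.~(\ref{Boundary}) for $x<0$. On $[-A,R+A]$ we have
$1/R\le\varphi_+\le1$ and $\psi\le\varphi_+$. The last inequality needs
checking only on $[-A,0]$. If $\beta=\beta_c$, the function $\varphi_+$
decreases there. If $\beta>\beta_c$, it is concave on $[-2A,0]$ and vanishes
at $-2A$, so for large $R$
\[
\varphi_+(x)/\varphi_+(0)\ge1+x/2A\ge e^{x/A}\ge e^{(\beta-\beta_c)x}.
\]
Jumps larger than $A$ contribute $O(R^{-6})$. Hence Eqs.~(\ref{Tilt}) and
(\ref{Margin}) give $\int\Psi(x-y-\nu)\,d\mu\le\Psi(x)$ on $[0,R]$.

The product in Eq.~(\ref{Telescope}) is therefore the density of a
sub-Markov chain, stopped when $D_i>R$. On flat sequences it is at least
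$e^{-\beta S_n}e^{-(\beta-\beta_c)R}/R$, which gives $Q$. A minimal steep
sequence has $0<-S_i\le R$ for $0<i<n$, and $-S_n>R$. On it the product
equals $\Psi(-S_n)/\Psi(0)\ge e^{\beta_cR}/R$. These events are disjoint for
different $n$, which gives $B$.

\medskip
For Lemma \ref{WalkLow}, let $\psi=\varphi_-+R^{-4}$ on $[0,R]$ and $\psi=0$
on $(R,\infty)$, and again use Eq.~(\ref{Boundary}) for $x<0$. Then
$R^{-4}\le\psi\le2$ on $[0,R]$, and $\psi\ge\varphi_-$ on $[-A,R+A]$. Steps
with $|m|>R^2$ have $P_{\beta_c}$-probability $O(R^{-6})$. So
Eqs.~(\ref{Tilt}) and (\ref{Margin}) give
\[
\int_{|m|\le R^2}\Psi(x-y-\nu)\,d\mu\ge\Psi(x),\qquad0\le x\le R.
\]
Let $\lambda$ be the density of the chain which draws step $i$ with density
proportional to $\Psi(D_{i-1}-y-\nu)\,1\{|m|\le R^2\}$. All its $D_i$ lie in
$[0,R]$, and $\lambda$ is at most the product in Eq.~(\ref{Telescope}). For
$\beta=\beta_c$ this is at most $2R^4e^{-\beta S_n}$. For $\beta=\infty$ the
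maximum defining $D_i$ is always attained by its second argument, so
$S_n=-D_n\le0$.

In both cases $\Psi(x)\le\Psi(\max(x,0))$. So the density of any block,
given the state at its start, is at most
$\max_{[0,R]}\Psi/\min_{[0,R]}\Psi\le2R^4e^{\beta_cR}$. The marginal
$\lambda_{i,j}$ is a mixture of such densities and obeys the same bound.
Since it integrates to one,
$\int\lambda_{i,j}^2\,d\mu^j\le2R^4e^{\beta_cR}$, and summing over $j$ gives
$W$. $\square$

\end{document}
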